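# Rewriting Certain Answers under Functional Dependencies: Optimal Arity and Unavoidable Cross Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certain answers to Boolean combinations of conjunctive queries under equality generating dependencies can be computed in Datalog with negation. The known rewriting has a recursive predicate whose arity grows with the query and which contains a large cross product. We show that one composite key makes both features unavoidable for rewritings that, like Datalog, neither order the nulls nor create new data values.

Consider an implication between two Boolean unions of conjunctive queries, over relations that carry no dependency. After minimisation, let $m\ge1$ be the largest number of join positions in a conjunctive query of the premise, and $a$ the largest number of atoms containing one. With a composite key on another relation, the optimal arity is exactly $m+2$. The optimal worst-case number of stored tuples, on databases with $N$ facts, is $N^{a+2}$ up to a factor $O(\log^2N)$.

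The lower bounds are unconditional, and allow arithmetic, aggregation and arbitrary loops. They hold for every set of functional dependencies with nonempty left-hand sides, except those equivalent to unary dependencies or to one pair $X\to C,\ C\to X$. For these exceptions, arity two suffices for all Boolean combinations of conjunctive queries once arithmetic and aggregation are available.

*Keywords:* incomplete information, certain answers, Datalog rewritings, functional dependencies, arity, lower bounds

## 1 Introduction

A database with nulls stands for many complete databases, and an answer is *certain* if it holds in all those that satisfy the constraints. One would like to compute such answers by a *rewriting*, a query that an ordinary engine can run on the incomplete database. For unions of conjunctive queries (UCQs) under functional dependencies this is easy. One chases the database and evaluates the query on the result [Imielinski and Lipski (1984); Abiteboul et al. (1995)]. The only recursive predicate needed is binary, and it does not depend on the query.

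Gheerbrant, Libkin, Rogova and Sirangelo obtained Datalog rewritings for all Boolean combinations of conjunctive queries (BCCQs) [Gheerbrant et al. (2023)]. Their recursive predicate $\mathit{equiv}_\gamma(\bar y,z,z')$ runs a separate chase for each candidate match $\bar y$ of a conjunctive query. They prove that recursion is necessary. They also observe that this predicate contains a cross product over the active domain, and propose looking for a practical rewriting. There is an encouraging precedent: similar products in an approximation scheme for certain answers were later removed [Guagliardo and Libkin (2016)].

We ask two questions.

1. How far can the arity and the size of the recursive predicates be reduced?
2. For which dependencies can they be bounded independently of the query?

We consider a language of *programs* that contains stratified Datalog and adds loops, arbitrary arithmetic and arbitrary aggregates. Non-recursive computation is free, and only stored tables are charged. As in Datalog, programs cannot order nulls or create new data values.

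Call a set of functional dependencies *tame* if it is equivalent either to dependencies with one attribute on the left, or to a single pair $X\to C,\ C\to X$ with $C$ an attribute. Call it *wild* otherwise. Left-hand sides are always nonempty. A *join position* of a conjunctive query is one holding a constant or a repeated variable. We prove three results.

1. Let $\Sigma$ be wild, and let $Q$ be an implication between Boolean UCQs over relations without dependencies. With $m\ge1$ and $a$ as in the abstract, every rewriting has arity at least $m+2$ and stores $\Omega(N^{a+2}/\log^2N)$ tuples in the worst case. A small change to the known Datalog rewriting achieves arity $m+2$ and $O(N^{a+2})$ tuples.
2. Under the same assumptions on dependencies and relations, corresponding lower bounds hold for *best answers* to conjunctive queries, which contain no negation.
3. If $\Sigma$ is tame, certain and best answers to every BCCQ are computed by programs of arity two. These programs use arithmetic and aggregation.

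For example, take a ternary relation whose first two attributes form a key, and a binary relation $E$. Let $Q_k$ say that $E$ has no walk with $k\ge2$ edges. Certain answers to $\neg Q_k$ need only the binary chase. Certain answers to $Q_k$ need arity exactly $2k$ and about $N^{k+2}$ tuples, although the conjunctive query involved is a path. The product over the active domain can thus be replaced by the product of the relations in the query, but the join structure of the query gives no further help.

Arity hierarchies are known for Datalog and for fixed-point logics [Afrati and Cosmadakis (1989); Grohe (1996); Afrati (1997)]. Those results construct a separating query for each arity, whereas we determine the optimum for every query of a given class. The reason for high arity also differs. Grohe's bounds allow fixed points with parameters, and $\mathit{equiv}_\gamma$ is a *binary* fixed point with parameters $\bar y$. What we show is that these parameters cannot be eliminated. Bounds on the size of recursive predicates are studied in [Fattebert et al. (2026)] for a given program, while ours concern all programs for a given query.

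The proof builds on several known ideas: the parity twist of [Cai et al. (1992)], bijective arguments for counting and aggregation [Hella (1996); Hella et al. (2001)], and the observation that small invariant objects have small orbits [Blass et al. (1999)].

Section 3 shows that every wild set simulates a composite key. Sections 4.1–4.3 prove the first result, and Sections 4.4 and 4.5 prove the other two.

## 2 Preliminaries

### Incomplete databases and constraints

A database $D$ is a finite set of facts over constants and marked nulls. A *valuation* $v$ maps nulls to constants and fixes constants. It is *consistent* with $\Sigma$ if $v(D)\models\Sigma$.

A functional dependency (FD) $X\to Y$ concerns attributes of one relation, and $X\neq\emptyset$. FDs are special equality generating dependencies (EGDs). Different relations have disjoint attributes. A relation is *unconstrained* if no dependency of $\Sigma$ mentions it.

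We write $X^+$ for the closure of $X$ under $\Sigma$, and call $X$ *closed* if $X=X^+$. The empty set is closed, and so is any intersection of closed sets. A complete relation satisfies its FDs iff any two of its rows agree on exactly a closed set. For an attribute $A$, put
$$[A]=\{B\mid B^+=A^+\},\qquad A^-=A^+\setminus[A].$$

### Query answering

The *support* of a tuple $\bar u$ over the elements of $D$ and the constants of $Q$ is the set of consistent $v$ with $v(\bar u)\in Q(v(D))$. The tuple is a *certain answer* if its support contains all consistent valuations. It is a *best answer* if no tuple has a support strictly containing its own [Libkin (2018)].

We view a Boolean conjunctive query (CQ) $q$ as a set of relational atoms. For a term $s$, let $\hat s$ be $s$ itself if $s$ is a constant, and a fresh constant if $s$ is a variable. This turns $q$ into its canonical database $\hat q$. Every Boolean CQ is equivalent to a *core*, a CQ whose endomorphisms are all automorphisms [Chandra and Merlin (1977)].

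For a core $q$, let $m(q)$ be the number of its join positions. These are the argument positions of atoms that hold a constant, or a variable occurring at least twice in $q$. Let $a(q)$ be the number of atoms with a join position.

An *implication* is a BCCQ $Q=(q_1\vee\dots\vee q_k)\to U$, where the $q_i$ are Boolean CQs and $U$ is a possibly empty Boolean UCQ. After removing redundant parts, each $q_i$ is a core that implies neither $U$ nor another $q_j$. For this minimised form we set
$$m(Q)=\max_i m(q_i),\qquad a(Q)=\max_i a(q_i).$$

Our lower bound applies more generally, through the following notion.

**Definition 2.1.** Let $Q$ be a Boolean BCCQ, and $q$ a core using only relations and constants of $Q$. We call $q$ *critical* for $Q$ if
$$B\not\models Q\iff B\models q$$
for every complete database $B$ that has a homomorphism to $\hat q$ fixing the constants of $Q$.

Each $q_i$ in a minimised implication is critical. Indeed, $\hat q_i$ satisfies neither $U$ nor any other $q_j$, so neither does a database that maps to it.

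### Query languages

Variables range over $\mathit{Dom}$, the set of elements of $D$ and constants of the program. A *table* of arity $r$ is a function $\mathit{Dom}^r\to\mathbb N$. It *stores* the tuples on which it is nonzero. *Terms* are numerical expressions of four kinds, in the style of [Grädel and Gurevich (1998); Hella et al. (2001)]:

- the truth value, 0 or 1, of a relational atom, an equality, or $\mathit{Null}(x)$, with nulls treated as distinct values;
- a table entry $T(\bar x)$;
- $f(\theta_1,\dots,\theta_k)$, for any $f:\mathbb N^k\to\mathbb N$;
- an aggregate $F\{\!\{\theta\mid x\in \mathit{Dom}\}\!\}$, for any function $F$ from finite multisets of numbers to $\mathbb N$.

A *program* is built from assignments $T(\bar x):=\theta(\bar x)$ by sequencing and by loops "while $\theta\ne0$" with $\theta$ closed. Tables are initially zero. The program returns the tuples on which a final output term is nonzero. A *rewriting* of $Q$ is a program that halts on every database and returns the certain answers.

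The *arity* of a program is the largest arity of its tables. Its *space* is the largest number of tuples stored in a table at any time, on any database with at most $N$ facts.

Terms express all first-order (FO) formulas. A stratified Datalog program becomes a program in our sense by unfolding its non-recursive predicates and iterating the others. Arity and space are then those of its recursive predicates.

Numerical columns and duplicates are also free. A relation with $r$ data columns is represented by the table that maps each data tuple to a code of its bag of numerical tuples. Joins become numerical functions, and projection and grouping become aggregates. Programs therefore cover recursive SQL with arithmetic and aggregation, as long as data values are only copied, compared for equality and tested for being null.

We use the following results. Here $\gamma(\bar y)$ is a conjunction of equalities between variables and constants, padded with equalities $c=c$ so that it mentions all constants of the query.

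**Proposition 2.2** [Gheerbrant et al. (2023), Section 4.2]. *Let $\Sigma$ be a set of EGDs. There is a Datalog program with one recursive predicate $\mathit{equiv}_\gamma(\bar y,z,z')$, whose rules pass $\bar y$ unchanged, with the following properties. For every $\bar s$, the relation $\mathit{equiv}_\gamma(\bar s,\cdot,\cdot)$ is the least equivalence that contains the equalities $\gamma(\bar s)$ and modulo which $D$ satisfies $\Sigma$. Moreover:*

1. *Every consistent $v$ satisfying $\gamma(v(\bar s))$ identifies equivalent elements.*
2. *If no two distinct constants are equivalent, written $\mathit{comp}_\gamma(\bar s)$, then some consistent valuation identifies exactly the equivalent elements.*
3. *The certain answers to any BCCQ are defined by an FO formula over the schema, $\mathit{Null}$, and predicates $\mathit{equiv}_\gamma$.*

## 3 Simulating a Composite Key

We shall describe our hard databases using a ternary relation with a two-attribute key. This section shows that any wild set of FDs can play that role.

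A *triple system* $K$ is a finite set of triples $(x,t,y)$ in which $(x,t)$ determines $y$. The entries $x,y$ are constants or nulls, called *terminals*. The entry $t$ is a null, called a *tag*, and no tag is a terminal. A valuation $v$ of the terminals *respects* $K$ if
$$(x,t,y),(x',t,y')\in K\ \text{ and }\ v(x)=v(x')\quad\text{imply}\quad v(y)=v(y').$$

A *witness* is a triple $(A,M,C)$, where $A,C$ are attributes and $M$ is a closed set of attributes of the same relation, such that
$$M\cap A^+=A^-\qquad\text{and}\qquad C\in (M\cup A^+)^+\setminus(M\cup A^+).$$
In particular, $A^-$ is closed.

**Lemma 3.1.** *Let $Z$ be a set of attributes of one relation that is not closed, but contains $A^+$ for every $A\in Z$. Then there is a closed set $Y\not\subseteq Z$ such that every $C\in Y\setminus Z$ is the last component of a witness.*

*Proof.* Let $M$ be a maximal closed subset of $Z$, and choose $A\in Z\setminus M$ with $A^+$ minimal. The attributes of $A^-$ belong to $Z$ and have smaller closures, so $A^-\subseteq M$. Since $M$ is closed and omits $A$, it is disjoint from $[A]$. Hence $M\cap A^+=A^-$. We have $M\cup A^+\subseteq Z$, and by maximality $Y=(M\cup A^+)^+$ is not contained in $Z$. ∎

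**Proposition 3.2.** *Let $\Sigma$ be wild. There is a fixed list of at most three rows of constrained relations, with entries among $x,t,y,*,z_1,\dots,z_5$ and each containing some $z_k$, with the following property.*

*Given a triple system $K$, form $\mathrm{enc}(K)$ by instantiating the rows for each $(x,t,y)\in K$. Use one common new null for $*$, and a new* private *null $z_k[x,t]$ for $z_k$. Then:*

1. *Every consistent valuation of $\mathrm{enc}(K)$ respects $K$.*
2. *Every valuation of the terminals that respects $K$ extends to a consistent valuation.*
3. *$\mathrm{enc}(K)$ satisfies $\Sigma$ when its nulls are read as distinct values.*

*Proof.* Since $\Sigma$ is not equivalent to the unary FDs it implies, some set $Z$ satisfies the hypothesis of Lemma 3.1. So a witness exists. We choose a witness $(A,M,C)$, an attribute $B$ and a nonempty set $X$ such that
$$B^-\text{ is closed},\qquad X\cap B^+=\emptyset,\qquad B\in(X\cup B^-)^+. \tag{1}$$

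*Case 1: some witness has $C^-$ closed.* Take that witness, $B=C$ and $X=(M\cup A^+)\setminus C^+$. Neither $M$ nor $A^+$ meets $[C]$, so $M\cup A^+\subseteq X\cup C^-$. This gives (1). The set $X$ is nonempty because $C^-$ is closed.

If Case 1 fails, fix any witness. Then $C^-$ is not closed, so it is nonempty and its closure contains $C$. We claim that some attribute $P\neq C$, in some relation, has $P^+\ne\{P\}$.

Suppose not. Then $[C]=\{C\}$, and every attribute $P\ne C$ has $P^-=\emptyset$. As Case 1 fails, every witness ends in $C$. Now $\Sigma$ implies $\Sigma_0=\{C\to C^-,\ C^-\to C\}$ and, being wild, is not equivalent to it. So some set $Z$ is closed under $\Sigma_0$ but not under $\Sigma$. Lemma 3.1 applies to $Z$ and gives a closed $Y$ with $Y\setminus Z=\{C\}$. Then $C^-\subseteq Z$ and $C\notin Z$, contradicting closure under $\Sigma_0$. This proves the claim. Fix such a $P$.

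*Case 2: $P^-\ne\emptyset$.* Take $B\in P^-$ with minimal closure, and $X=\{P\}$. Then $B^-=\emptyset$ and (1) holds.

*Case 3: $P^-=\emptyset$.* Choose $P'\in[P]\setminus\{P\}$. We have $P'\neq C$, since $C^-\ne\emptyset$. Take $B\in C^-$ with minimal closure, and $X=\{C\}$. Again (1) holds.

Note that $C\notin X$ in Cases 1 and 2. We use the following rows, each in the relation to which its attributes belong.

- The *input row* has $x$ on $[A]$, $*$ on $A^-$, $t$ on $M\setminus A^-$, $z_1$ on $C$, and $z_3$ elsewhere.
- The *relay row*, present only in Case 3, has $z_1$ on $P$, $z_2$ on $P'$, and $z_4$ elsewhere.
- The *output row* has $y$ on $[B]$, $*$ on $B^-$, $z_1$ on $X$ (or $z_2$ in Case 3), and $z_5$ elsewhere.

For item 1, take two triples with the same tag and $v(x)=v(x')$. Under $v$, their input rows agree on $M\cup A^+$, hence on $C$. Their relay rows, if present, then agree on $P$, hence on $P'$. So their output rows agree on $X\cup B^-$, hence on $B$. This means $v(y)=v(y')$.

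For item 2, send $*$ and the tags to distinct fresh constants. Send $z_k[x,t]$ to a further fresh constant, chosen injectively from $(k,v(x),t)$. Two triples with the same pair $(v(x),t)$ now produce identical rows, because $v$ respects $K$. If the pairs differ, then:

- the input rows agree on exactly $M$, $A^+$ or $A^-$;
- the relay rows agree nowhere;
- the output rows agree on exactly $B^+$ or $B^-$.

Rows of different kinds never have the same $z_k$ in the same column. So a relay row agrees nowhere with a row of another kind. An input row and an output row of the same relation agree on exactly $A^-\cap B^-$, or possibly on $A^+$ when $[A]=[B]$. All these sets are closed, so the extension is consistent.

For item 3, start from an injective valuation of the terminals. It respects $K$, and the extension just described is injective. ∎

**Example 3.3.** For the key $A_1A_2\to C$ on $R(A_1,A_2,C)$, the rows are $R(x,t,z_1)$ and $R(z_1,z_1,y)$. Adding $C\to A_2$ leaves the set wild. Adding $C\to A_1$ as well makes it tame, but two relations each carrying these three FDs form a wild set again. A set of primary keys is wild iff some key has at least two attributes and omits an attribute of its relation.

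## 4 Arity and Space of Rewritings

### 4.1 A guarded Datalog rewriting

We begin with the upper bound, which refines the construction behind Proposition 2.2.

**Proposition 4.1.** *Under any set of EGDs, an implication $Q$ has a rewriting in stratified Datalog of arity at most $m(Q)+2$ and space $O(N^{a(Q)+2})$.*

*Proof.* The query $Q$ is certain iff each $q_i\to U$ is, so consider one query $q\to U$. Put a fresh variable at each join position of $q$, and call these variables $\bar y$. Let $G(\bar y)$ be the resulting CQ, with its other variables quantified. Let $\gamma(\bar y)$ consist of the equalities that restore $q$, so that $q\equiv\exists\bar y\,(G\wedge\gamma)$.

We have $|G(D)|\le N^{a(q)}$. Also $G(v(D))=v(G(D))$ for every $v$, since $G$ has neither constants nor repeated variables.

Add the atoms of $G(\bar y)$ to every rule for $\mathit{equiv}_\gamma$. The resulting predicate $\mathit{eq}$ is the restriction of $\mathit{equiv}_\gamma$ to $\bar y\in G(D)$, so it has the required arity and size.

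Write $U$ so that its relational atoms have no constants or repeated variables, using explicit equalities instead. Let $U'(\bar y)$ result from replacing each equality $z=z'$ by $\mathit{eq}(\bar y,z,z')$. We claim that $q\to U$ is certain iff
$$D\models\forall\bar y\,\big(G(\bar y)\wedge \mathit{comp}_\gamma(\bar y)\to U'(\bar y)\big), \tag{2}$$
where $\mathit{comp}_\gamma$ is computed from $\mathit{eq}$.

Suppose that $q\to U$ is certain, and let $\bar s$ satisfy $G$ and $\mathit{comp}_\gamma$. The valuation from Proposition 2.2(2) makes $q$ true, hence also $U$. It identifies exactly the equivalent elements, so $U'(\bar s)$ holds.

Conversely, assume (2), and let $v$ be consistent with $v(D)\models q$. Some $\bar s\in G(D)$ satisfies $\gamma(v(\bar s))$. By Proposition 2.2(1), $v$ identifies equivalent elements, so $\mathit{comp}_\gamma(\bar s)$ holds. Then $U'(\bar s)$ holds, and therefore $v(D)\models U$. ∎

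### 4.2 A family of hard databases

Fix a wild set $\Sigma$, a Boolean BCCQ $Q$ over unconstrained relations, and a critical core $q$. Let $m=m(q)\ge1$ and $a=a(q)$. Number the join positions $0,\dots,m-1$. Position $j$ holds the term $s_j$ and belongs to the atom $\alpha_j$.

The idea is as follows. A valuation that makes $q$ true must select a bit vector at every join position. These bits set switches along a ring with two tracks. The total parity of the switches is always even, so a ring with one twist forces a contradiction. Tracing a track requires remembering all $m$ vectors and two points of the ring.

Let $n\geq 3$ be a multiple of $m$, let $\ell\ge1$, and put $p=\ell2^\ell$. The ring has *steps* $e\in\mathbb Z_{n\ell}$, grouped into *blocks* $i\in\mathbb Z_n$. Block $i$ consists of the steps $i\ell,\dots,i\ell+\ell-1$. The *window* of step $e$ is $W_e=\{e,\dots,e+\ell-1\}$. Put
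$$I_j=\{i\in\mathbb Z_n\mid i\equiv j \bmod m\},\qquad H_j=\Big\{\lambda\in\mathbb F_2^{I_j}\ \Big|\ \sum_i\lambda_i=0\Big\}.$$

Let $\Delta$ consist of the constants of $Q$, those of $\hat q$, and two new constants $\mathsf{on}$ and $\mathsf{off}$. The other terminals are the following nulls:

- *selectors* $h_{j,\lambda,\tau}$, for $j<m$, $\lambda\in H_j$ and $\tau\in\mathbb Z_p$;
- *switches* $y_{i,b}$, for $i\in\mathbb Z_n$ and $b\in\mathbb F_2$;
- *nodes* $w_{e,\sigma,c}$, for $e\in\mathbb Z_{n\ell}$, $\sigma\in\mathbb F_2^{W_e}$ and $c\in\mathbb F_2$.

The index $c$ is the track. The indices $\tau$ and $\sigma$ serve only the space bound.

Each atom $\alpha$ of $q$ generates *query facts*. Choose $\tau\in\mathbb Z_p$, and choose $\lambda^j\in H_j$ for each join position $j$ of $\alpha$. The corresponding fact has $h_{j,\lambda^j,\tau}$ at each such position, and $\hat s$ at any other position holding $s$.

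For $\varepsilon\in\mathbb F_2^{\mathbb Z_n}$, the triple system $K_\varepsilon$ has four parts.

**(K1)** For every selector, the triple $(h_{j,\lambda,\tau},\,t^1,\,\hat s_j)$. For every $d\in\Delta$, the triple $(d,t^1,d)$.

**(K2)** If $s_j$ is a constant, it is the only *partner* of $j$. Otherwise the partners of $j$ are all selectors of positions $j'\ne j$ with $s_{j'}=s_j$. For every $j$ and $i\in I_j$, include
$$(h_{j,\lambda,\tau},\,t^2_i,\,y_{i,\lambda_i})\ \text{ for all }\lambda,\tau,\qquad (u,\,t^2_i,\,\mathsf{on})\ \text{ for all partners $u$ of $j$}.$$

**(K3)** For every step $e$ in block $i$, every $\rho\in\mathbb F_2^{W_e\cup W_{e+1}}$ and all $c,b\in\mathbb F_2$, include
$$(y_{i,b},\ t^3_{e,\rho,c,b},\ w_{e,\rho|W_e,c}),\qquad(\mathsf{on},\ t^3_{e,\rho,c,b},\ w_{e+1,\rho|W_{e+1},c'}).$$
Here $c'=c+b+\varepsilon_i$ if $e$ is the last step of its block, and $c'=c$ otherwise.

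**(K4)** For all $\sigma\in\mathbb F_2^{W_0}$ and $c\in\mathbb F_2$, include
$$(w_{0,\sigma,c},\,t^4_{\sigma,c},\,\mathsf{on}),\qquad(w_{0,\sigma,c+1},\,t^4_{\sigma,c},\,\mathsf{off}).$$

Let $D_\varepsilon$ consist of the query facts and $\mathrm{enc}(K_\varepsilon)$. These two parts use disjoint relations. All the $D_\varepsilon$ have the same elements, and they satisfy $\Sigma$ when nulls are read as distinct values. For fixed $n$, each has $\Theta(p)$ facts. We write $D^\circ$ for $D_\varepsilon$ with $\varepsilon=0$, and $D^i$ for $D_\varepsilon$ with $\varepsilon$ the $i$th unit vector.

**Lemma 4.2.**

1. *For every consistent valuation $v$ of $D_\varepsilon$, the image of the query facts has a homomorphism to $\hat q$ that fixes the constants in $\Delta$. In particular, this image does not contain $\mathsf{off}$.*
2. *Some consistent valuation of $D^\circ$ makes $q$ true.*
3. *No consistent valuation of any $D^i$ makes $q$ true.*

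*Consequently, $Q$ is certain on every $D^i$ and is not certain on $D^\circ$.*

*Proof.* We use Proposition 3.2 throughout.

(1) For each triple $(u,t^1,d)$, put $\varphi(v(u))=d$. This is well defined because $v$ respects (K1). It fixes $\Delta$, and it sends the image of each fact generated by $\alpha$ to $\hat\alpha$.

(2) Send $h_{j,0,0}$ to $\hat s_j$, send $y_{i,0}$ to $\mathsf{on}$, and send $w_{e,\sigma,c}$ to $d_c$, where $d_0\ne d_1$ are fresh. Give the remaining terminal nulls distinct fresh values. The image of the query facts contains $\hat q$. It remains to check that $K_0$ is respected.

- In (K1), distinct first components can collide only at some value $\hat s$, and their third components are then $\hat s$.
- In (K2), the third components of colliding triples are $y_{i,0}$ or $\mathsf{on}$, which have the same value.
- In (K3), the first components collide only when $b=0$, and then $c'=c$.
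- In (K4), the first components never collide.

(3) Suppose that $v$ is consistent and that $\mu$ is a homomorphism from $q$ to $v(D^i)$. Identifying $\hat q$ with $q$, the map $\varphi\circ\mu$ is an endomorphism of a core, hence an automorphism. After composing $\mu$ with the inverse of this automorphism, we may assume that $\varphi(\mu(s))=\hat s$ for all terms $s$. Then each $\mu(\alpha)$ is the image of a fact generated by $\alpha$ itself.

So for each $j$, some selector $h_{j,\lambda^j,\tau_j}$ has value $\mu(s_j)$. A partner of $j$ has the same value: either the constant $s_j$, or the selector found for another occurrence of the variable $s_j$. Put $b_k=\lambda^j_k$ for $k\in I_j$. By (K2), $v(y_{k,b_k})=\mathsf{on}$ for every block $k$. Moreover $\sum_kb_k=0$.

Now follow (K3) once around the ring, with $\rho=0$ and with $b=b_k$ in block $k$. All nodes visited have the same value, and the track changes by $\sum_k(b_k+\varepsilon_k)=1$. Thus $v(w_{0,0,0})=v(w_{0,0,1})$. By (K4) we get $\mathsf{on}=\mathsf{off}$, a contradiction.

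The last assertion follows from items 1–3 and Definition 2.1. ∎

### 4.3 Non-rewritability with small tables

Fix a program. Its domain $\mathit{Dom}$ is the same on all $D_\varepsilon$. A *symmetry* is specified by:

- vectors $\xi,\kappa\in\mathbb F_2^{\mathbb Z_n}$, with $\xi|I_j\in H_j$ for all $j$;
- a vector $\eta\in\mathbb F_2^{\mathbb Z_{n\ell}}$;
- a map $\pi$ from the atoms of $q$ to $\mathbb Z_p$.

It is the following permutation $g$ of $\mathit{Dom}$. Here $i$ is the block of $e$, and added vectors are restricted to the appropriate coordinates.
$$\begin{aligned}
h_{j,\lambda,\tau}&\mapsto h_{j,\lambda+\xi,\tau+\pi(\alpha_j)}, & y_{i,b}&\mapsto y_{i,b+\xi_i},\\
w_{e,\sigma,c}&\mapsto w_{e,\sigma+\eta,c+\kappa_i}, & t^3_{e,\rho,c,b}&\mapsto t^3_{e,\rho+\eta,c+\kappa_i,b+\xi_i},\\
t^4_{\sigma,c}&\mapsto t^4_{\sigma+\eta,c+\kappa_0}, & z_k[x,t]&\mapsto z_k[gx,gt].
\end{aligned}$$
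All other elements, including all constants, are fixed. The query facts and parts (K1), (K2) and (K4) are preserved. Substitution in (K3) shows that $g$ is an isomorphism from $D_\varepsilon$ to $D_{\varepsilon'}$, where
$$\varepsilon'_i=\varepsilon_i+\xi_i+\kappa_i+\kappa_{i+1}. \tag{3}$$

We classify the elements that symmetries can move.

- A *$j$-element* is a selector $h$ of position $j$, or a private null $z_k[h,t]$ for such a selector.
- A *ring element of step $e$* is a node or a tag $t^3$ of that step, a tag $t^4$ if $e=0$, or a private null with one of these tags. It is *located* in the block of $e$.
- The switch $y_{i,b}$ is *located* in block $i$.

No other element is located. Symmetries preserve this classification and all locations. A tuple is *$d$-far from $i$* if none of its entries is located within cyclic distance $d$ of block $i$.

By (3), two kinds of symmetry exchange $D^i$ and $D^{i'}$ for $i\neq i'$. Unmentioned parameters are zero.

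- A *slide* along the arc $i,i+1,\dots,i'$ takes $\kappa$ to be the indicator of $\{i+1,\dots,i'\}$. It moves only ring elements located on that arc. Either of the two arcs between $i$ and $i'$ can be used.
- A *jump*, available when $i,i'\in I_j$, takes $\xi$ to be the indicator of $\{i,i'\}$. It moves only $j$-elements and elements located in $i$ or $i'$.

Let $\mathcal D=\{D^\circ\}\cup\{D^i\mid i\in\mathbb Z_n\}$. A *family* $\Theta$ of arity $r$ assigns a function $\Theta^D:\mathit{Dom}^r\to\mathbb N$ to each $D\in\mathcal D$. It is *invariant* if $\Theta^{gD}(g\bar u)=\Theta^D(\bar u)$ for every symmetry $g$ with $D,gD\in\mathcal D$. It is *$d$-local* if
$$\Theta^{D^i}(\bar u)=\Theta^{D^\circ}(\bar u)\quad\text{whenever $\bar u$ is $d$-far from $i$}.$$

We show that evaluating a term increases the radius of locality by a bounded amount, and that the radius returns to $m$ if the result fits in a small table. Put $d_0=m$ and $d_{k+1}=3d_k+1$.

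**Lemma 4.3.** *Suppose that $n>2d_k+1$ and that all tables are interpreted by invariant $m$-local families. Then each term with at most $k$ nested aggregates defines an invariant $d_k$-local family.*

*Proof.* Invariance follows by induction, since symmetries are isomorphisms fixing all constants. We prove locality by induction too.

Every fact on which $D^i$ and $D^\circ$ differ contains a private null located in block $i$. So atomic formulas are $0$-local. Table entries are $m$-local by assumption, and applying a numerical function preserves locality.

Consider an aggregate over $x$ of a $d$-local term $\theta(x,\bar x)$, where $d=d_{k-1}$. Let $\bar u$ be $(3d+1)$-far from $i$. Put $i'=i+2d+1$, and let $g$ be the slide along $i,\dots,i'$. Then $g$ fixes $\bar u$, and $\bar u$ is $d$-far from both $i$ and $i'$.

Let $V$ be the set of elements located within distance $d$ of $i$. For $u\notin V$, locality gives
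$$\theta^{D^i}(u,\bar u)=\theta^{D^\circ}(u,\bar u).$$
For $u\in V$, the element $gu$ is in $V$. It is $d$-far from $i'$, because the cyclic distance between $i$ and $i'$ is $2d+1$. Hence
$$\theta^{D^i}(u,\bar u)=\theta^{D^{i'}}(gu,\bar u)=\theta^{D^\circ}(gu,\bar u).$$
Since $g$ permutes $V$, the aggregate receives the same multiset in $D^i$ and in $D^\circ$. ∎

**Lemma 4.4.** *Let $\Theta$ be an invariant $d$-local family of arity $r$, where $d\ge m$ and $n>r(2d+1)$. Suppose that $r\le m+1$, or that each $\Theta^D$ is nonzero on fewer than $p^a4^\ell$ tuples. Then $\Theta$ is $m$-local.*

*Proof.* Let $\bar u$ be $m$-far from $i$. Each entry is within distance $d$ of at most $2d+1$ blocks, so $\bar u$ is $d$-far from some block $i'$. We may assume $i'\neq i$. If a sequence of slides and jumps takes $D^i$ to $D^{i'}$ and fixes $\bar u$, we are done, since then
$$\Theta^{D^i}(\bar u)=\Theta^{D^{i'}}(\bar u)=\Theta^{D^\circ}(\bar u).$$
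Such a sequence exists in each of the following two cases.

*One of the arcs between $i$ and $i'$ contains no ring element of $\bar u$.* Slide along that arc.

*For some $j$, the tuple $\bar u$ contains no $j$-element.* Choose
$$i_1\in I_j\cap\{i,\dots,i+m-1\},\qquad i_2\in I_j\cap\{i',\dots,i'+m-1\}.$$
Slide from $i$ to $i_1$, jump to $i_2$, and slide to $i'$. Use the arcs inside these two intervals, and omit any move whose endpoints coincide. Each move fixes $\bar u$, because $\bar u$ is $m$-far from both $i$ and $i'$.

Suppose that neither case applies. Then $\bar u$ contains a $j$-element for every $j$, and a ring element in the interior of each arc. These are $m+2$ distinct elements. So $r\ge m+2$, and the second hypothesis holds.

The blocks of the two ring elements are distinct and non-adjacent. The window of a step lies within its own block and the next, so their two windows are disjoint.

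Consider the symmetries with $\xi=\kappa=0$. By (3) they are automorphisms of every $D\in\mathcal D$. The image $g\bar u$ determines $\pi$ on all $a$ atoms with a join position, and determines $\eta$ on both windows. So $\bar u$ has at least $p^a2^{2\ell}$ images. Each $\Theta^D$ is constant on these images, and must therefore be zero on them. Thus $\Theta^{D^i}(\bar u)=0=\Theta^{D^\circ}(\bar u)$. ∎

**Theorem 4.5 (Lower bound).** *Let $\Sigma$ be a wild set of FDs and $Q$ a Boolean BCCQ over unconstrained relations. Let $q$ be critical for $Q$, with $m(q)\ge1$. Then every rewriting of $Q$ has arity at least $m(q)+2$ and space*
$$\Omega\big(N^{a(q)+2}/\log^2N\big).$$
*This holds even if the rewriting need only be correct on databases that satisfy $\Sigma$ when nulls are read as distinct values.*

*Proof.* Let the rewriting have arity $r$ and at most $k$ nested aggregates in any term. Fix a multiple $n$ of $m$ with $n>(r+1)(2d_k+1)$, and let $\ell\ge1$. Suppose that $r\le m+1$, or that all tables store fewer than $p^a4^\ell$ tuples throughout the runs on all $D\in\mathcal D$.

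We claim that after any number of instructions, all these runs are at the same point of the program and each table forms an invariant $m$-local family. This holds initially. An assignment preserves it by Lemmas 4.3 and 4.4. A loop condition has the same value in all runs by Lemma 4.3, since the empty tuple is far from every block. This proves the claim.

For the same reason, the output is the same in all runs. This contradicts Lemma 4.2.

Hence $r\ge m+2$, and for every $\ell$ some database with $\Theta(p)$ facts makes a table store at least $p^a4^\ell=p^{a+2}/\ell^2$ tuples. We have $\ell\le\log_2p$, and consecutive values of $p=\ell2^\ell$ differ by a factor of at most 4. The space bound follows for all large $N$. ∎

Applying the theorem to the CQs of a premise that maximise $m$ and $a$, and using Proposition 4.1, we obtain the main result.

**Corollary 4.6 (Optimal rewritings).** *Let $\Sigma$ be a wild set of FDs, and $Q$ an implication over unconstrained relations with $m(Q)\ge1$. The least arity of a rewriting of $Q$ is exactly $m(Q)+2$, and every rewriting has space $\Omega(N^{a(Q)+2}/\log^2N)$. One stratified Datalog rewriting attains both this arity and space $O(N^{a(Q)+2})$.*

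**Example 4.7.** The directed path with $k\ge2$ edges is a core with $m=2k-2$ and $a=k$. This gives the bounds for $Q_k$ stated in the introduction. With one unconstrained unary relation $S$, the query $\neg(S(1)\wedge\dots\wedge S(k))$ has optimal arity $k+2$. So every arity from three upwards occurs, over one fixed schema with one key.

The absence of an order on nulls is essential to Theorem 4.5. Given a linear order, a program could enumerate the tuples $\bar y$ in (2) one at a time, hold the current one in unary tables, and reuse a single binary table for the chase.

### 4.4 Lower bounds for best answers

Best answers compare supports, and this comparison is enough to produce the same lower bounds for queries without negation.

**Corollary 4.8.** *Let $\Sigma$ be a wild set of FDs. Let $q'(\bar x)$ be a CQ over unconstrained relations, with at least one free variable and with each free variable occurring in a relational atom. Let $q$ be the core of $\exists\bar x\,q'$, and suppose $m(q)\ge1$. Every program computing the best answers to $q'$ has arity at least $m(q)+2$ and space $\Omega(N^{a(q)+2}/\log^2N)$.*

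*Proof.* Use the databases of Section 4.2 for $Q=\neg q$. By Lemma 4.2(1), the tuple $(\mathsf{off},\dots,\mathsf{off})$ has empty support. It is therefore a best answer iff all supports are empty, that is, iff no consistent valuation makes $q$ true.

Substituting this tuple into the output term gives a program that accepts every $D^i$ and rejects $D^\circ$. This is the only consequence of correctness used in the proof of Theorem 4.5. ∎

### 4.5 Binary rewritings for tame dependencies

We finally show that wildness is necessary. For tame dependencies, whether $\mathit{equiv}_\gamma(\bar s,z,z')$ holds depends only on elements reachable from its arguments by unary functions. Such elements can be named by numbers.

Assume that $\Sigma$ is written in one of the two tame forms, with right-hand sides split into single attributes. Let $\approx$ be the least equivalence on $\mathit{Dom}$ modulo which $D$ satisfies $\Sigma$, and let $\mathbf A=\mathit{Dom}/{\approx}$.

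Each unary FD $A\to B$ of $\Sigma$ defines a partial function on $\mathbf A$, which sends the class of the $A$-value of a fact to the class of its $B$-value. Call these functions $f_1,\dots,f_k$. In the form $\{X\to C,\ C\to X\}$ we may assume $C\notin X$ and $|X|\ge2$, since otherwise the unary form applies. The $f_i$ then have a common domain $F$, the set of classes of $C$-values.

Let $S\subseteq\mathbf A$ be closed under the $f_i$. An equivalence $\sim$ on $S$ is *stable* if it satisfies (S1) and, in the second form, also (S2):

**(S1)** If $u\sim u'$ and $f_i$ is defined on both, then $f_i(u)\sim f_i(u')$.

**(S2)** If $u,u'\in F\cap S$ and $f_i(u)\sim f_i(u')$ for all $i$, then $u\sim u'$.

An equivalence on $\mathbf A$ is stable iff $D$ satisfies $\Sigma$ modulo it. So $\mathit{equiv}_\gamma(\bar s,\cdot,\cdot)$ corresponds to the least stable equivalence on $\mathbf A$ containing $\gamma(\bar s)$.

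**Lemma 4.9.** *Let $S\subseteq\mathbf A$ be closed under the $f_i$, and let $J\subseteq S^2$. The least stable equivalence on $\mathbf A$ containing $J$ restricts to the least stable equivalence on $S$ containing $J$.*

*Proof.* Restrictions of stable equivalences are stable. It therefore suffices to extend any stable equivalence on $S$ to one on $\mathbf A$ without changing it on $S$.

Add singleton classes for the elements outside $S$. The result satisfies (S1), which settles the unary form.

In the second form, repeatedly merge two classes containing elements $u,u'\in F$ that violate (S2). We maintain three invariants, all true initially:

- (S1) holds;
- the restriction to $S$ is unchanged;
- a class that meets both $S$ and $F$ meets $S\cap F$.

Consider one merge. By (S1), all members of $F$ in the two classes have equivalent images under each $f_i$. So (S1) survives. If both classes met $S$, both would contain members of $S\cap F$. These members would already be equivalent, by (S2) on $S$. Hence at most one of the two classes meets $S$, and such a class already meets $S\cap F$. This preserves the other two invariants.

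The process ends with a stable equivalence. ∎

**Theorem 4.10 (Binary rewriting).** *If $\Sigma$ is tame, the certain answers and the best answers to every BCCQ are computed by programs of arity two, and hence of space $O(N^2)$. Their loops do not depend on the query, and their numerical functions and aggregates are computable in polynomial time.*

*Proof.* First compute $\approx$ in a binary table, using Proposition 2.2 with no variables $\bar y$. The graphs of the $f_i$ are then FO-definable. Write $[u]$ for the $\approx$-class of $u$.

Next compute a binary table $T(u,u')$. Its value is a positive code of the least word over $f_1,\dots,f_k$ that leads from $[u]$ to $[u']$, and is zero if there is none. Words are ordered by length and then lexicographically. Start with the empty word on the pairs $u\approx u'$. In each round, replace the word at $(u,u')$ by the least among its current word and the words $\omega f_i$, where $\omega$ is stored at some $(u,u'')$ with $f_i([u''])=[u']$. A prefix of a least word is least for its own endpoint, so this stabilises at the required table within $|\mathit{Dom}|$ rounds.

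We now express $\mathit{equiv}_\gamma(\bar s,z,z')$ by a term. List $\bar s,z,z'$ and the constants of $\gamma$ as $u_1,\dots,u_r$. Let $S$ be the closure of their classes under the $f_i$. Give each element $u$ the name
$$\nu(u)=\big(T(u_1,u),\dots,T(u_r,u)\big).$$
The name is nonzero iff $[u]\in S$. Two elements with nonzero names have the same name iff they lie in the same class.

Two nested aggregates, over $u$ and $u'$, produce a code of the set of all triples
$$\big(\nu(u),\ \nu(u'),\ \{i\mid f_i([u])=[u']\}\big)\qquad\text{with }[u],[u']\in S.$$
Together with $\nu(u_1),\dots,\nu(u_r)$, this describes $S$ with its functions and distinguished elements. A polynomial-time numerical function computes the least stable equivalence on $S$ containing $\gamma(\bar s)$, and tests whether it relates $[z]$ and $[z']$. By Lemma 4.9, the result is the truth value of $\mathit{equiv}_\gamma(\bar s,z,z')$.

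Substituting these terms in the formula of Proposition 2.2(3) gives the certain answers.

Finally, the support of $\bar u$ is contained in that of $\bar u'$ iff $(\bar u,\bar u')$ is a certain answer to the BCCQ $Q(\bar x)\to Q(\bar x')$. So inclusion of supports is given by a term, and best answers are FO-definable from it. ∎

With Example 4.7, this answers the second question of the introduction.

**Corollary 4.11 (Dichotomy).** *Let $\Sigma$ be a set of FDs with nonempty left-hand sides, over a schema containing an unconstrained unary relation. The following are equivalent:*

1. *$\Sigma$ is tame.*
2. *Every BCCQ has a rewriting of arity at most two.*
3. *For some $r$, every BCCQ has a rewriting of arity at most $r$.*
4. *For some $c$, every BCCQ has a rewriting of space $O(N^c)$.*

## 5 Future work

Theorem 4.10 uses numbers of polynomial length and non-recursive terms with many variables. It gives neither a Datalog rewriting nor a running time whose exponent is independent of the query. We do not know which tame sets admit rewritings of bounded arity in stratified Datalog itself.

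Theorem 4.5 applies to every Boolean BCCQ over unconstrained relations that has a critical core with a join position, but we have matched it only for implications. It remains to find the optimal arity for all BCCQs, for best answers, and for queries that mention constrained relations. In the last case, dependencies may make some join positions redundant. The factor $\log^2N$ between our space bounds is also open.

For implementations, the bounds show what must change. Under a composite key, avoiding the cross product in the worst case requires approximate answers, restrictions on the data or the queries, or operations outside our language, such as ordering the identifiers of nulls.
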